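\documentclass{amsart}

\usepackage{amssymb,amsmath,mathrsfs}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Aquad}{\mathscr{A}_{\textup{quad}}}
\newcommand{\Alip}{\mathscr{A}_{\textup{lip}}}
\newcommand{\longthmtitle}[1]{\mbox{}\textup{\textbf{(#1):}}}

\begin{document}

\begin{abstract}
In this paper we give a short proof of the theorem of Tabuada and Gharesifard that residual networks with $2n+1$ neurons per layer, modeled as control systems, approximate every continuous map of $\R^n$ uniformly on compact sets. We choose an input under which the argument of the map is a conserved quantity, so that the system can be integrated exactly. One differentiation formula and the Weierstrass theorem then finish the proof. We also give a short proof of their companion theorem, that $n$ neurons suffice for maps joined to the identity by a monotone homotopy, and we remove its analyticity assumption. Neither proof uses Lie brackets, controllability theorems, or general position. Both apply to every Lipschitz activation function that is not affine.
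\end{abstract}

\title[Universal approximation via a conserved quantity]{Universal approximation by deep residual networks\\via a conserved quantity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\section{Introduction}

Control theory offers a natural language for deep residual networks: depth becomes time, the weights become an input, and the function computed by the network becomes a flow~\cite{E,HR}. The universal approximation problem then asks which maps are close to such flows. In the uniform norm it is not enough to steer finitely many samples, since the points between the samples must also arrive near their targets.

Tabuada and Gharesifard~\cite{TG,TGc} solved this problem for a particularly restricted model, in which all the neurons of a layer share one scalar gain. Their main result, \cite[Corollary~5.2]{TG}, states that $2n+1$ neurons per layer suffice for every continuous map $\R^n\to\R^n$. They derive it from the proof of~\cite[Theorem~5.1]{TG}, which states that $n$ neurons suffice for maps joined to the identity by an analytic monotone homotopy. That proof establishes controllability of finite ensembles through iterated Lie brackets and a determinant identity. It then puts the samples in general position and follows the changes in the order of their coordinates one at a time. Our purpose is to prove both results without these steps.

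\subsection{Related work}
Storing the argument in some neurons while accumulating the value in others is a well-known device; see~\cite{KL} for feedforward networks. In continuous time it is the observation that $\dot u=0$, $\dot v=f(u)$ takes $(x,0)$ to $(x,f(x))$. This gives universality when the vector field may itself be an arbitrarily wide network, see~\cite{Zhang} and~\cite[Theorem~2.12]{Kidger}. It does not apply directly to the model of~\cite{TG}, where the vector field is a single narrow layer and the gain of one neuron cannot be set to zero separately from the others.

The closest construction to ours is that of Aizawa, Kimura, and Matsui~\cite{AKM}, who accumulate the terms of a shallow network over time. They treat a different system, with linear dynamics for the storage coordinates and a separate gain for each output. They quote the approximation theorem for shallow networks, and their architecture then calls for rank adjustments, paths of invertible matrices, and smoothing. Zhou, Zhou, and Yang~\cite{ZZY} obtain width $2n$ for discrete residual networks with ReLU-like activation functions and trainable outer weights.

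For the model of~\cite{TG} itself, the shortest route we know in the literature is the following. One shows that the available vector fields span a dense space. One then uses operator splitting and a stability estimate to approximate flows of other vector fields, as in Duan and Cai~\cite[Theorem~1]{DC}. Finally, one applies this to the shear $(u,v)\mapsto(u,v+p(u))$ with $p$ a polynomial, as Cai and Tai do for their model in~\cite[Section~2.2]{CT}. This route already gives width $2n$ and a large class of activation functions, so we claim neither as new. Our proof of the main theorem keeps only the density step. We prove that step in full, by the method of Leshno, Lin, Pinkus, and Schocken~\cite{LLPS}: differentiate with respect to the weights, after mollifying if necessary.

The results of~\cite{DC,CT} concern diffeomorphisms, whereas the endpoint of a monotone homotopy need not be injective. We know of no proof of the homotopy theorem other than the original one. From it we keep the idea of following a grid along the homotopy and bounding a monotone map by its values on the grid~\cite[Lemma~5.3]{TG}. We also use splitting in this second proof, together with an order-preserving variant of McShane's extension formula~\cite{McShane}.

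\subsection{Contributions}
For the main theorem, we observe that neurons with zero weights and biases all drift at the same speed, precisely because the gain is shared. Their differences are therefore conserved, and $n+1$ of them store a point of $\R^n$ without error. The remaining $n$ neurons then move with piecewise constant velocity. No flow has to be approximated, and the same weights work for the discrete network. The complete proof consists of Lemma~\ref{lem:span} and the first proof in Section~\ref{sec:proofs}.

For the homotopy theorem, we replace the controllability and general position arguments by one explicit vector field, which realizes any small order-preserving displacement of a finite configuration as time tends to infinity. It handles all ties between coordinates at once, so continuity of the homotopy is enough.

\section{Residual networks as control systems}

Given an activation function $\sigma:\R\to\R$, we write $\Sigma$ for the map that applies $\sigma$ to each entry of a vector. A residual network of width $m$ with scalar gain is the recursion:
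\begin{equation}\label{eq:discrete}
x(k+1)=x(k)+s(k)\Sigma(W(k)x(k)+b(k)),
\end{equation}
and its continuous-time model is the control system:
\begin{equation}\label{eq:system}
\dot x(t)=s(t)\Sigma(W(t)x(t)+b(t)),
\end{equation}
with state in $\R^m$ and input $(s,W,b)$ taking values in $\R\times\R^{m\times m}\times\R^m$.

If $\sigma$ is Lipschitz, a piecewise continuous input on $[0,\tau]$ determines a unique solution from each initial state. The map $\phi^\tau:x(0)\mapsto x(\tau)$ is called a \emph{flow} of~\eqref{eq:system}. A composition of flows is a flow, since inputs can be concatenated. For a Lipschitz vector field $Z$, we denote by $Z^t$ the time-$t$ map of $\dot x=Z(x)$.

\section{Problem formulation}

Throughout, $|\cdot|$ is the maximum norm, $\Vert f\Vert_{L^\infty(E)}=\sup_{x\in E}|f(x)|$, the vectors $e_i$ form the standard basis, and $\one=(1,\dots,1)$.

\begin{definition}\longthmtitle{The class $\Alip$}
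A function $\sigma:\R\to\R$ belongs to $\Alip$ if it is Lipschitz and not affine.
\end{definition}

No member of $\Alip$ is a polynomial, because Lipschitz polynomials are affine.

The results of~\cite{TG} are stated for a class $\Aquad$. Its members are Lipschitz and nondecreasing, and some derivative $\xi=D^j\sigma$, $j\ge0$, is injective and satisfies $D\xi=\pi(\xi)$ for a polynomial $\pi$ of degree two. This equation makes $\sigma$ smooth. It also prevents $\sigma$ from being affine, since the injective function $\xi$ would then have degree one, and the two sides would have degrees zero and two. Thus every member of $\Aquad$ is a smooth member of $\Alip$.

\begin{problem}\longthmtitle{Uniform approximation with width $m$}\label{problem}
Given a continuous map $f:\R^n\to\R^n$, a compact set $E\subset\R^n$, and $\varepsilon>0$, find a linear injection $\alpha:\R^n\to\R^m$, a linear projection $\beta:\R^m\to\R^n$, and a flow $\phi^\tau$ of~\eqref{eq:system} such that:
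\begin{equation}\label{eq:goal}
\Vert f-\beta\circ\phi^\tau\circ\alpha\Vert_{L^\infty(E)}\le\varepsilon.
\end{equation}
\end{problem}

\section{Spanning capabilities of deep residual networks}

The activation function enters our arguments through the following fact. Note that the coefficients $c_k$ are scalars, as the model requires.

\begin{lemma}\longthmtitle{Density of sums of layers under $\Alip$}\label{lem:span}
Let $\sigma\in\Alip$ and let $K\subset\R^n$ be compact. The maps:
\begin{equation}\label{eq:sum}
g(x)=\sum_{k=1}^N c_k\Sigma(A_kx+a_k),\qquad (c_k,A_k,a_k)\in\R\times\R^{n\times n}\times\R^n,\quad N\ge1,
\end{equation}
are dense in $C(K,\R^n)$.
\end{lemma}

We prove the lemma here for smooth $\sigma$, which covers $\Aquad$. The appendix reduces the general case to this one.

\begin{proof}
Let $V\subseteq C(K,\R^n)$ be the closure of the vector space of maps~\eqref{eq:sum}. It contains $x\mapsto\Sigma(Wx+b)$ for all $W$ and $b$. By induction, it contains the partial derivatives of every order of this map with respect to the entries of $W$ and $b$, since each is a uniform limit on $K$ of difference quotients of the preceding one. Differentiate once with respect to $b_i$ and $\gamma_j$ times with respect to $W_{ij}$, for $j=1,\dots,n$, and set $W=0$. Only the $i$th component depends on these parameters, so:
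\[
D^{1+\gamma_1+\dots+\gamma_n}\sigma(b_i)\;x_1^{\gamma_1}\cdots x_n^{\gamma_n}\,e_i\in V.
\]
As $\sigma$ is not a polynomial, the first factor is nonzero for some $b_i$. Hence $V$ contains all polynomial maps, and $V=C(K,\R^n)$ by the Weierstrass theorem.
\end{proof}

\section{Approximation capabilities of deep residual networks}

We write $x\preceq x'$ when $x_i\le x_i'$ for every $i$, and call a map \emph{monotone} if it preserves this relation. A \emph{monotone homotopy} from the identity to $f$ is a continuous map $\R^n\times[0,1]\to\R^n$, $(x,t)\mapsto h_t(x)$, with $h_0=\mathrm{id}$, $h_1=f$, and:
\begin{equation}\label{eq:homotopy}
h_t(x)\preceq h_t(x')\implies h_{t'}(x)\preceq h_{t'}(x'),\qquad 0\le t\le t'\le1.
\end{equation}
This is the notion used in~\cite{TG}, with continuity in place of analyticity.

\subsection{Universal approximation results}

The main theorem solves Problem~\ref{problem} and contains~\cite[Corollary~5.2]{TG}.

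\begin{theorem}\longthmtitle{Approximation of continuous maps under $\Alip$}\label{thm:main}
Let $n\ge1$, $\sigma\in\Alip$, and $m\in\{2n,2n+1\}$. For every continuous $f:\R^n\to\R^n$, every compact $E\subset\R^n$, and every $\varepsilon>0$, there is a flow $\phi^\tau$ of~\eqref{eq:system} on $\R^m$ satisfying~\eqref{eq:goal}, where $\alpha(x)=(x,0)$ and $\beta$ selects the coordinates $n+1,\dots,2n$.
\end{theorem}

The second theorem contains~\cite[Theorem~5.1]{TG}. It plays no part in the proof of the first.

\begin{theorem}\longthmtitle{Approximation along monotone homotopies under $\Alip$}\label{thm:monotone}
Let $n\ge1$ and $\sigma\in\Alip$, and suppose there is a monotone homotopy from the identity to $f:\R^n\to\R^n$. For every compact $E\subset\R^n$ and every $\varepsilon>0$, there is a flow $\phi^\tau$ of~\eqref{eq:system} on $\R^n$ with:
\[
\Vert f-\phi^\tau\Vert_{L^\infty(E)}\le\varepsilon.
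\]
\end{theorem}

\subsection{Technical proofs}\label{sec:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:span}, choose $g$ of the form~\eqref{eq:sum} within $\varepsilon$ of $f$ on $E$. Let $m=2n+1$ and write the state as $(u,v,z)\in\R^n\times\R^n\times\R$. For $k=1,\dots,N$ and $k-1\le t<k$, apply the constant input:
\[
s=c_k,\qquad
W=\begin{bmatrix}0&0&0\\ A_k&0&-A_k\one\\ 0&0&0\end{bmatrix},\qquad
b=\begin{bmatrix}0\\ a_k\\ 0\end{bmatrix}.
\]
The system~\eqref{eq:system} becomes:
\[
\dot u=c_k\sigma(0)\one,\qquad
\dot v=c_k\Sigma\big(A_k(u-z\one)+a_k\big),\qquad
\dot z=c_k\sigma(0).
\]
Thus $u-z\one$ is conserved, and it equals $x$ along the solution starting at $\alpha(x)=(x,0,0)$. During the $k$th interval, $v$ therefore increases by exactly $c_k\Sigma(A_kx+a_k)$. Summing over $k$ gives $\beta\circ\phi^N\circ\alpha=g$, which proves~\eqref{eq:goal}.

For $m=2n$, note that $z(t)$ does not depend on $x$. We may delete this coordinate and use $a_k-z(t)A_k\one$ as the bias of $v$.
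\end{proof}

\begin{remark}\longthmtitle{Discrete networks and two-valued gains}
The solutions above have constant velocity on each unit interval. Hence the discrete network~\eqref{eq:discrete}, with $N$ layers and the same input sampled at $t=0,\dots,N-1$, also outputs exactly $g$. In continuous time we can restrict $s$ to $\{-1,1\}$, by applying $s=\operatorname{sign}c_k$ for a time $|c_k|$.
\end{remark}

We turn to Theorem~\ref{thm:monotone}. Let $\mathcal C$ be the set of continuous maps $\R^n\to\R^n$ that are, on each compact set, uniform limits of flows of~\eqref{eq:system} with $m=n$. The next lemma is the standard splitting argument, cf.~\cite{DC,CT}, and is proved in the appendix.

\begin{lemma}\longthmtitle{Splitting}\label{lem:split}
Let $\sigma\in\Alip$. The set $\mathcal C$ is closed under composition and contains $Z^T$ for every Lipschitz vector field $Z$ on $\R^n$ and every $T>0$.
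\end{lemma}

The key step is the following statement about finite configurations. It makes no reference to the network, and it allows any ties between coordinates or between points.

\begin{lemma}\longthmtitle{Small order-preserving displacements}\label{lem:local}
For any $p^1,\dots,p^d\in\R^n$ there is $\rho>0$ with the following property. If $q^1,\dots,q^d\in\R^n$ satisfy, for all $j$ and $k$:
\begin{equation}\label{eq:local}
|q^k-p^k|\le\rho\qquad\text{and}\qquad p^j\preceq p^k\implies q^j\preceq q^k,
\end{equation}
then there is a Lipschitz vector field $Z$ such that $Z^T$ is monotone for every $T>0$, and $Z^T(p^k)\to q^k$ as $T\to\infty$ for every $k$.
\end{lemma}

\begin{proof}
Choose $\rho>0$ so that any two unequal numbers among the $p^j_i$ differ by at least $3\rho$. With $\lambda=\rho^{-1}\max_{j,k}|q^j-q^k|$, define:
\[
\Delta_j(y)=\max\Big\{0,\ \max_\ell\,(p^j_\ell-y_\ell)-\rho\Big\},\qquad
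G_i(y)=\max_j\big(q^j_i-\lambda\Delta_j(y)\big).
\]
Each $\Delta_j$ is Lipschitz and nonincreasing in every variable, so $G=(G_1,\dots,G_n)$ is Lipschitz and monotone.

We claim that $G=q^k$ on the cube $B_k=\{y:|y-p^k|\le\rho\}$. Let $y\in B_k$. If $p^j\preceq p^k$, then $\Delta_j(y)=0$ and $q^j_i\le q^k_i$. Otherwise $p^j_\ell\ge p^k_\ell+3\rho$ for some $\ell$, so $\Delta_j(y)\ge\rho$ and $q^j_i-\lambda\Delta_j(y)\le q^k_i$. The maximum defining $G_i(y)$ is therefore attained at $j=k$, and equals $q^k_i$.

Set $Z(y)=G(y)-y$. The curve $t\mapsto q^k+e^{-t}(p^k-q^k)$, $t\ge0$, stays in $B_k$, so it is the solution of $\dot y=Z(y)$ starting at $p^k$. Finally, the Euler step $y+\theta Z(y)=(1-\theta)y+\theta G(y)$ is monotone for $0<\theta\le1$. The map $Z^T$ is a pointwise limit of compositions of such steps, and so is monotone.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:monotone}]
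Choose $\delta>0$ so that $|f(x)-f(x')|\le\varepsilon/3$ whenever $x\in E$ and $|x-x'|\le\delta$. Let $x^1,\dots,x^d$ be the points of $\delta\mathbb Z^n$ at distance at most $\delta$ from $E$, and set:
\[
Y(t)=\big[h_t(x^1)\,\vert\,\dots\,\vert\,h_t(x^d)\big]\in\R^{n\times d}.
\]
Maps of $\R^n$ act on such matrices column by column. Let $\mathcal M$ be the set of monotone maps in $\mathcal C$, and let $R$ be the closure of $\{\psi(Y(0)):\psi\in\mathcal M\}$. Since $\mathcal M$ consists of continuous maps and is closed under composition, each of its members maps $R$ into $R$.

The set of $t\in[0,1]$ with $Y(t)\in R$ is closed and contains $0$, so it has a largest element $t^*$. Suppose $t^*<1$, and apply Lemma~\ref{lem:local} to the columns $p^k$ of $Y(t^*)$. For $t>t^*$ close to $t^*$, the columns $q^k$ of $Y(t)$ satisfy~\eqref{eq:local}, by continuity and~\eqref{eq:homotopy}. The resulting maps $Z^T$ lie in $\mathcal M$ by Lemma~\ref{lem:split}, whence:
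\[
Y(t)=\lim_{T\to\infty}Z^T(Y(t^*))\in R.
\]
This contradicts the choice of $t^*$. Thus $Y(1)\in R$, and some $\psi\in\mathcal M$ satisfies $|\psi(x^k)-f(x^k)|\le\varepsilon/3$ for all $k$.

Given $x\in E$, round its coordinates down and up to obtain samples $\underline x\preceq x\preceq\overline x$. Then $\psi(\underline x)\preceq\psi(x)\preceq\psi(\overline x)$. The two outer vectors are within $2\varepsilon/3$ of $f(x)$, hence so is the middle one. It remains to choose a flow of~\eqref{eq:system} within $\varepsilon/3$ of $\psi$ on $E$, which exists because $\psi\in\mathcal C$.
\end{proof}

\section{Outlook}

We have derived the main theorem of~\cite{TG} from a conserved quantity, and the homotopy theorem from a single monotone vector field. Among Lipschitz activation functions the hypothesis of Theorem~\ref{thm:main} cannot be weakened, since affine ones produce only affine flows. The original construction has two features that are not part of its approximation statements and that we do not reproduce: it draws $W$ and $b$ from finite sets, and its approximating flows are themselves monotone. It would be useful to obtain these features by equally short arguments.

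\section{Appendix}

We collect two routine arguments. Neither is needed for Theorem~\ref{thm:main} when $\sigma\in\Aquad$.

\begin{proof}[Proof of Lemma~\ref{lem:span} for nonsmooth $\sigma$]
Convolving $\sigma$ with smooth, compactly supported mollifiers gives smooth Lipschitz functions that converge pointwise to $\sigma$. A pointwise limit of affine functions is affine, so one of them, say $\tilde\sigma=\kappa*\sigma$, belongs to $\Alip$. The corresponding layers:
\[
\tilde\Sigma(Wx+b)=\int_\R\kappa(r)\,\Sigma(Wx+b-r\one)\,dr
\]
are uniform limits on $K$ of Riemann sums, which have the form~\eqref{eq:sum}. The smooth case, applied to $\tilde\sigma$, gives the result.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:split}]
Fix a compact set $E$. Given $\psi,\psi'\in\mathcal C$, take flows $\phi_\nu\to\psi$ uniformly on $E$, and flows $\phi'_\nu\to\psi'$ uniformly on the closed $1$-neighborhood of $\psi(E)$. Since $\psi'$ is uniformly continuous there, $\phi'_\nu\circ\phi_\nu\to\psi'\circ\psi$ uniformly on $E$. This proves the first assertion.

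Let $L$ be a Lipschitz constant of $Z$, and let $K$ be the closed $1$-neighborhood of $\{Z^t(x):x\in E,\ 0\le t\le T\}$. Take any $\eta>0$ with $2\eta Te^{LT}\le1$, and choose $g$ of the form~\eqref{eq:sum} within $\eta$ of $Z$ on $K$. Let $F_\theta$ be the flow of~\eqref{eq:system} obtained by applying the inputs $(c_k,A_k,a_k)$, $k=1,\dots,N$, in turn, each for a time $\theta$. All the vector fields involved are Lipschitz, so uniformly for $y\in K$:
\[
F_\theta(y)=y+\theta g(y)+O(\theta^2),\qquad Z^\theta(y)=y+\theta Z(y)+O(\theta^2).
\]
Hence $|F_\theta-Z^\theta|\le2\eta\theta$ on $K$ when $\theta=T/J$ and the integer $J$ is large. We claim that the iterates of $F_\theta$ satisfy:
\[
|F_\theta^{\,j}(x)-Z^{j\theta}(x)|\le2\eta j\theta e^{Lj\theta},\qquad x\in E,\quad j=0,\dots,J.
\]
This is clear for $j=0$. If it holds for some $j<J$, then $F_\theta^{\,j}(x)\in K$. By Gr\"onwall's inequality $Z^\theta$ has Lipschitz constant $e^{L\theta}$, so the next error is at most $2\eta\theta+2\eta j\theta e^{L(j+1)\theta}$, which gives the claim for $j+1$. The flow $F_\theta^{\,J}$ is thus within $2\eta Te^{LT}$ of $Z^T$ on $E$, and $\eta$ can be arbitrarily small.
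\end{proof}

Although we have not used it, the controllability result~\cite[Theorem~4.2]{TG} also follows from Lemma~\ref{lem:span}. The corresponding statement for matrix gains is due to Cheng, Li, Lin, and Shen~\cite{CLLS}.

\begin{corollary}\longthmtitle{Exact memorization}
Let $n>1$, let $\sigma\in\Alip$ be smooth, and let $\Omega\subset\R^{n\times d}$ be the set of matrices with pairwise distinct columns. Every element of $\Omega$ is taken to every other by some flow of~\eqref{eq:system} on $\R^n$.
\end{corollary}

\begin{proof}
Let $X\in\Omega$ and apply Lemma~\ref{lem:span} to its set of columns. We obtain vector fields $Z_k(x)=\Sigma(A_kx+a_k)$, $k=1,\dots,nd$, whose values $Z_k(X)$ form a basis of $\R^{n\times d}$. By the inverse function theorem, the points $Z_1^{t_1}\circ\dots\circ Z_{nd}^{t_{nd}}(X)$ cover a neighborhood of $X$, and all are reachable using $s=\pm1$. Reachability is an equivalence relation, since a flow is inverted by reversing its input in time and negating $s$. Its classes in $\Omega$ are open, and $\Omega$ is connected because it is the complement of finitely many subspaces of codimension $n\ge2$. Hence there is only one class.
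\end{proof}

\end{document}
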